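\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bOm}{\mathbf{\Omega}}
\newcommand{\bTh}{\mathbf{\Theta}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
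\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exact conditions for posterior propriety in objective Bayesian multivariate meta-analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Necessary and sufficient conditions for posterior propriety are obtained for the elliptically contoured multivariate random effects model under the Jeffreys prior and the Berger--Bernardo reference prior. For $n$ studies that report all $p$ outcomes, the known sufficient bounds $n\ge p$ and $n\ge p+1$ are shown to be necessary. The shape restrictions on the density generator are removed, the exceptional data sets are identified, and the finite posterior moments of the overall mean are determined. The model is then extended to arbitrary covariates and unreported outcomes. If at least one study is complete and the generator is bounded near zero, propriety is equivalent to a rank condition together with the integrability of an explicit product of singular values, both of which depend on the design only. Without covariates, this criterion is reduced to a dimension count for $p\le5$ and for a recursive class of reporting patterns in every dimension. For $p\le4$ it becomes Hall's marriage condition, with a single exception. In general, about $p^2/4$ studies can satisfy Hall's condition and still leave the posterior improper.
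\end{abstract}

\noindent{\small\textbf{\textit{Keywords}:} multivariate meta-analysis; Jeffreys prior; reference prior; propriety; elliptically contoured distribution; unreported outcomes}

\section{Introduction}

Meta-analyses and interlaboratory comparisons often record several correlated outcomes, which are usually pooled by a multivariate random effects model (see, e.g., \citet{JWR}). The number $n$ of studies is frequently not much larger than the number $p$ of outcomes. Noninformative priors are attractive in this situation. They are improper, however, so one has to verify that the posterior is a probability distribution. The output of a sampling algorithm need not reveal a failure (see \citet{HC}).

For elliptically contoured data, \citet{BLE} established propriety and the existence of moments in the univariate case. The multivariate result is Theorem~4 of \citet{BB21}, by which the posterior is proper for $n\ge p$ under the Jeffreys prior and for $n\ge p+1$ under the reference prior of \citet{BeBe}. It assumes that every study reports every outcome, that there are no covariates, and that the within-study dispersion matrix is block diagonal. It also assumes that the density generator is non-increasing and that an information constant $J_2$ does not exceed its value for the normal distribution. The last two restrictions are retained in \citet{BB23}.

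Related results exist for other hierarchical models. \citet{BST} found the threshold $p+1$ in the homoscedastic normal model, and they left the extension of their results to covariates open (see their Section~1.6). \citet{MM} gave sufficient conditions for generalized linear mixed models. For incomplete data without within-study errors, \citet{Liu} and \citet{LQJ} used sufficient conditions based on monotone missingness patterns. We are not aware of an exact criterion for the two priors that covers general covariates or non-monotone patterns.

This paper makes three contributions. First, we settle the model of \citet{BB21}: Theorem~\ref{th1} characterizes propriety and the existence of moments for every data set, every within-study dispersion matrix and every generator with finite Fisher information. Second, we allow arbitrary covariates and arbitrary reported linear combinations of the outcomes. For generators bounded near zero, Theorem~\ref{th2} gives a condition on the design that is always sufficient, and is necessary as soon as one study is complete. Third, Theorems~\ref{th3} and~\ref{th4} give explicit counting rules for unreported outcomes. They show that a quadratic obstruction appears from four outcomes onwards, which is absent for complete data.

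Section~\ref{sec:model} introduces the model and the priors. Section~\ref{sec:post} contains the two general propriety theorems, and Section~\ref{sec:pat} treats patterns of unreported outcomes. Examples follow in Section~\ref{sec:ex} and concluding remarks in Section~\ref{sec:sum}. The lemmas are proved in the appendix (Section~\ref{sec:app}).

\section{Model and noninformative priors}\label{sec:model}

Study $i$ reports a vector $\bx_i\in\R^{p_i}$ of linear combinations of the $p$ outcomes. These are specified by a known $p_i\times p$ matrix $\bA_i$ of rank $p_i\ge1$. The study is called \emph{complete} if $p_i=p$. Let $N=\sum_ip_i$ and let $\bx\in\R^N$ be the stacked data. For a symmetric $p\times p$ matrix $\bH$ put
\[
\cA(\bH)=\diag(\bA_1\bH\bA_1^\top,\dots,\bA_n\bH\bA_n^\top).
\]
We consider the model
\begin{equation}\label{model}
p(\bx|\bbeta,\bPsi)=\det(\bV)^{-1/2}
f\left((\bx-\bD\bbeta)^\top\bV^{-1}(\bx-\bD\bbeta)\right),
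\qquad \bV=\cA(\bPsi)+\bU .
\end{equation}
The parameters are $\bbeta\in\R^q$ and the between-study matrix $\bPsi>0$. The $N\times q$ matrix $\bD$ is known and has rank $q\ge1$. The matrix $\bU>0$ is known and need not be block diagonal. We assume that $\cA$ is injective, so that $\bPsi$ is identifiable. This holds automatically if some study is complete.

The \emph{complete-data model} is the case $\bA_i=\bI_p$, $\bD=\mathbf{1}_n\otimes\bI_p$ and $\bbeta=\bmu$. For block diagonal $\bU$ it is the model of \citet{BB21}.

The generator $f$ is such that $f(\|\bz\|^2)$ is a probability density on $\R^N$. Let $R$ be the norm of a vector with this density. In order that the Fisher information exists, we assume throughout that $f$ is locally absolutely continuous on $(0,\infty)$ and that
\[
J_k=\E\left[R^{2k}\left(f'(R^2)/f(R^2)\right)^2\right]<\infty,\qquad k=1,2.
\]

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constant may depend on the design, $\bU$, $f$, the data and fixed exponents, but not on $\bPsi$ or other integration variables. Symmetric matrices are compared in the Loewner order. Let
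\[
\bSig=\bI+\bPsi,\qquad \bW=\cA(\bSig),\qquad \bM=\bD^\top\bV^{-1}\bD .
\]
Both $\bU$ and $\cA(\bI)$ are positive definite. Hence $\bV\asymp\bW$ on $\{\bSig\ge\bI\}$.

\subsection{Reference prior and Jeffreys prior}

Let $\bF_{11}$ and $\bF_{22}$ be the blocks of the Fisher information matrix that belong to $\bbeta$ and $\bPsi$. As in \citet{BB21}, the two priors are
\[
\pi_R(\bPsi)=\sqrt{\det\bF_{22}},\qquad
\pi_J(\bPsi)=\sqrt{\det\bF_{11}\det\bF_{22}} .
\]

\begin{lemma}\label{lem1}
The Fisher information matrix is block diagonal and does not depend on $\bbeta$, and $\bF_{11}$ is a positive constant multiple of $\bM$. Moreover,
\[
\pi_R(\bPsi)\lesssim\det(\bSig)^{-(p+1)/2},
\]
with $\asymp$ in place of $\lesssim$ if some study is complete.
\end{lemma}

\section{Posterior}\label{sec:post}

Let $\tilde\bbeta=\bM^{-1}\bD^\top\bV^{-1}\bx$ and $Q=(\bx-\bD\tilde\bbeta)^\top\bV^{-1}(\bx-\bD\tilde\bbeta)$. Let the columns of $\bK_0$ be an orthonormal basis of $\ker\bD^\top$. We use the standard identities of restricted maximum likelihood (see \citet{Har}),
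\begin{gather}
\det\bV\det\bM=\det(\bD^\top\bD)\det(\bK_0^\top\bV\bK_0),\label{reml1}\\
\by:=\bV^{-1}(\bx-\bD\tilde\bbeta)=\bK_0(\bK_0^\top\bV\bK_0)^{-1}\bK_0^\top\bx,
\qquad Q=\bx^\top\by=\by^\top\bV\by .\label{reml2}
\end{gather}
An empty determinant equals one. Since $\bV\ge\bU$, both $\by$ and $Q$ are bounded in $\bPsi$.

For $\alpha\ge0$ define
\begin{equation}\label{g}
g_\alpha(s)=\int_{\R^q}\|\bnu\|^\alpha f(s+\|\bnu\|^2)\dd\bnu
=\frac{\pi^{q/2}}{\Gamma(q/2)}\int_s^\infty(u-s)^{(q+\alpha)/2-1}f(u)\dd u .
\end{equation}
We have $0<\int_0^\infty u^{N/2-1}f(u)\dd u<\infty$ and $q\le N$. The last integral in \eqref{g} therefore shows the following.
\begin{itemize}
\item[(G1)] $g_\alpha$ is bounded away from zero on some interval $[0,s_0]$, by Fatou's lemma.
\item[(G2)] $g_0$ is integrable over compact subsets of $(0,\infty)$, by Tonelli's theorem.
\item[(G3)] $g_0$ is bounded on some interval $[0,s_0]$ if $f$ is bounded near zero.
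\end{itemize}

To treat both priors at once, put
\[
\cL=\R^N\ \text{ for the Jeffreys prior},\qquad
\cL=\ker\bD^\top\ \text{ for the reference prior}.
\]
Let $d=\dim\cL$, let the columns of $\bK$ be an orthonormal basis of $\cL$, and define
\[
w(\bSig)=\det(\bSig)^{-(p+1)/2}\det(\bK^\top\bW\bK)^{-1/2},
\qquad I_w=\int_{\bSig>\bI}w(\bSig)\dd\bSig .
\]
The substitution $\bbeta=\tilde\bbeta+\bM^{-1/2}\bnu$, identity \eqref{reml1} and Lemma~\ref{lem1} give, for either prior,
\begin{equation}\label{marg}
\int\pi(\bPsi)p(\bx|\bbeta,\bPsi)\dd\bbeta
\ \propto\ \frac{\pi_R(\bPsi)\,g_0(Q)}{\sqrt{\det(\bK^\top\bV\bK)}}
\ \lesssim\ w(\bSig)\,g_0(Q).
\end{equation}
The last relation holds with $\asymp$ if some study is complete.

If $f$ is not monotone, then $Q$ cannot be replaced by a comparable quantity inside $g_0$. The next lemma describes the distribution of $Q$ instead.

\begin{lemma}\label{lem2}
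Let $v>0$ be a continuous function on the positive definite matrices with $v(t\bSig)=t^{-p(p+1)/2-\kappa}v(\bSig)$ for $t>0$. Let $\rho$ be the measure $v(\bSig)\dd\bSig$ on $\{\bSig>\bI\}$.
\begin{enumerate}
\item[(i)] If $\rho$ is infinite, then $\rho(Q<s)=\infty$ for every $s>0$.
\item[(ii)] If $\rho$ is finite and $\bK_0^\top\bx\ne\mathbf{0}$, then there is a non-increasing function $h:(0,\infty)\to[0,\infty)$, vanishing for large arguments, such that
\[
\int\varphi(Q)\dd\rho\asymp\int_0^\infty\varphi(s)s^{\kappa-1}h(s)\dd s
\]
uniformly over all measurable $\varphi\ge0$.
\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor1}
If $I_w<\infty$ and $f$ is bounded near zero, then the posterior is proper. If $I_w=\infty$ and some study is complete, then the posterior is improper for every $f$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor1}:]
Take $v=w$ and use \eqref{marg}. In the first case, the integral of $g_0(Q)$ over $\{Q\le s_0\}$ is finite by (G3). If $\bK_0^\top\bx=\mathbf{0}$, then $Q\equiv0$ and nothing remains. Otherwise the integral over $\{Q>s_0\}$ is finite by Lemma~\ref{lem2}(ii) and (G2). The second assertion follows from Lemma~\ref{lem2}(i) and (G1).
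\end{proof}

\subsection{Propriety and moments for complete data}

\begin{theorem}\label{th1}
Consider the complete-data model with any $\bU>0$. Let $m=n$ for the Jeffreys prior and $m=n-1$ for the reference prior. Let $r$ be the rank of $\bS=\sum_i(\bx_i-\bar\bx)(\bx_i-\bar\bx)^\top$, where $\bar\bx$ is the sample mean.
\begin{enumerate}
\item[(i)] The posterior is proper if and only if $m\ge p$ and
\begin{equation}\label{zero}
\int_0^1u^{(rm+p)/2-1}f(u)\dd u<\infty .
\end{equation}
\item[(ii)] If $f$ is bounded near zero, or if $r=\min(p,n-1)$, then the posterior is proper if and only if $m\ge p$.
\item[(iii)] Let the posterior be proper and let $\alpha>0$. Then $\E(\|\bmu\|^\alpha|\bx)<\infty$ if and only if $\alpha<m-p+1$ and
\begin{equation}\label{tail}
\int_1^\infty u^{(p+\alpha)/2-1}f(u)\dd u<\infty .
\end{equation}
Condition \eqref{tail} can be omitted unless $p=1$ and the Jeffreys prior is used.
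\end{enumerate}
\end{theorem}

The equality $r=\min(p,n-1)$ holds with probability one. Thus, for every generator, $m\ge p$ is the exact threshold for almost all data.

\begin{proof}[Proof of Theorem \ref{th1}:]
Here $\bW=\bI_n\otimes\bSig$, and $\bK$ can be chosen so that $\bK^\top\bW\bK=\bI_m\otimes\bSig$. Hence
\[
w=\det(\bSig)^{-(m+p+1)/2},\qquad \bM\asymp\bSig^{-1},\qquad Q\asymp\tr(\bSig^{-1}\bS).
\]
Since $\bD^\top\cA(\bPsi)\by=\bPsi\bD^\top\by=\mathbf{0}$, identity \eqref{reml2} gives $n(\bar\bx-\tilde\bbeta)=\bD^\top\bU\by$. So $\tilde\bbeta$ is bounded, and it suffices to decide for $\alpha\ge0$ whether
\[
I_\alpha=\iint\|\bmu-\tilde\bbeta\|^\alpha\,\pi(\bPsi)p(\bx|\bmu,\bPsi)\dd\bmu\dd\bPsi
\]
is finite. The average of $\|\bM^{-1/2}\bth\|^\alpha$ over unit vectors $\bth$ is comparable to $\lambda_{\max}(\bSig)^{\alpha/2}$. Therefore
\[
I_\alpha\asymp\int g_\alpha(Q)\dd\rho_\alpha,\qquad
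\mathrm{d}\rho_\alpha=\lambda_{\max}(\bSig)^{\alpha/2}w(\bSig)\dd\bSig\quad\text{on }\{\bSig>\bI\}.
\]
Lemma~\ref{lem2} applies to $\rho_\alpha$ with $\kappa=(pm-\alpha)/2$.

We claim that $\rho_\alpha$ is finite if and only if $\alpha<m-p+1$, and that in this case, for $r\ge1$,
\begin{equation}\label{small}
\rho_\alpha(Q\le s)\asymp s^\tau\quad(0<s\le1),\qquad \tau=(rm-\alpha)/2>0 .
\end{equation}
In terms of $\bOm=\bSig^{-1}$, the measure $\rho_0$ is $\det(\bOm)^{(m-p-1)/2}\dd\bOm$ on $\{0<\bOm<\bI\}$. If $m<p$, the exponent is at most $-1$. Then $\rho_0$ has infinite mass near a matrix of rank $p-1$, and so has $\rho_\alpha\ge\rho_0$.

If $m\ge p$, then $\rho_0$ is a constant multiple of the image, under $\bOm=\bZ\bZ^\top$, of Lebesgue measure on the $p\times m$ matrices $\bZ$ of operator norm less than one (see \citet[Theorem 2.1.14]{Muir}). Let $\delta_j$ be the distance of the $j$th row of $\bZ$ from the span of the other rows. Then $\Sigma_{jj}=\delta_j^{-2}$, so $\lambda_{\max}(\bSig)^{\alpha/2}\asymp\sum_j\delta_j^{-\alpha}$. Let the rows range over centred balls of radii $b_1,\dots,b_p$. Integrating over row $j$ first, we find that the integral of $\delta_j^{-\alpha}$ equals
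\[
C_\alpha\, b_j^{-\alpha}\prod_{l=1}^pb_l^m ,
\]
where $C_\alpha<\infty$ if and only if $\alpha<m-p+1$. This proves the first part of the claim. After a rotation, $Q$ is comparable to the sum of the squared norms of the first $r$ rows. The set $\{Q\le s\}$ thus lies between two products of balls with $b_l\asymp\sqrt s$ for $l\le r$ and $b_l\asymp1$ for $l>r$. This proves \eqref{small}.

If $\alpha\ge m-p+1$, then $I_\alpha=\infty$ by Lemma~\ref{lem2}(i) and (G1). Let $\alpha<m-p+1$ and $r\ge1$. Since $h$ is non-increasing, \eqref{small} gives, for a large fixed constant $A$ and all small $s$,
\[
s^\kappa h(s)\lesssim\rho_\alpha(s/2<Q\le s)\lesssim s^\tau
\lesssim\rho_\alpha(s<Q\le As)\lesssim s^\kappa h(s).
\]
Consequently, $I_\alpha$ lies between constant multiples of $\int_0^bs^{\tau-1}g_\alpha(s)\dd s$ for two values of $b\in(0,\infty)$. By \eqref{g}, this integral is proportional to
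\[
\int_0^\infty f(u)\int_0^{\min(u,b)}s^{\tau-1}(u-s)^{(p+\alpha)/2-1}\dd s\dd u .
\]
The inner integral is comparable to $u^{(rm+p)/2-1}$ for $u\le1$ and to $u^{(p+\alpha)/2-1}$ for $u\ge1$. So $I_\alpha$ is finite exactly when \eqref{zero} and \eqref{tail} hold. Condition \eqref{tail} holds whenever $p+\alpha\le N=pn$, in particular for $\alpha=0$. This proves (i) and the equivalence in (iii) for $r\ge1$. For $r=0$ we have $Q\equiv0$ and $I_\alpha\asymp\int_0^\infty u^{(p+\alpha)/2-1}f(u)\dd u$, which gives the same two conclusions.

If $\alpha<m-p+1$, then $p+\alpha<m+1$. Unless $p=1$ and $m=n$, we have $m+1\le pn$, which completes (iii). For (ii), note that \eqref{zero} holds if $f$ is bounded near zero. If $m\ge p$ and $r=\min(p,n-1)$, then either $r=p$, or $m=n=p$ and $r=p-1$. In both cases $rm+p\ge pn$, so \eqref{zero} holds because $f$ is a density generator.
\end{proof}

\subsection{Propriety for a general design}

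For $\bz\in\R^N$ with blocks $\bz_i\in\R^{p_i}$ define the $p\times n$ matrix
\[
\bY(\bz)=(\bA_1^\top\bz_1,\dots,\bA_n^\top\bz_n).
\]
For a positive semidefinite $p\times p$ matrix $\bS$ with eigenvalues $\sigma_1^2\le\dots\le\sigma_p^2$, where $\sigma_j\ge0$, put
\[
\omega(\bS)=\prod_{j=2}^p\sigma_j^{-\lfloor j/2\rfloor},\qquad
\Phi(\bS)=\int_{\bSig>\bI,\ \tr(\bSig\bS)\le1}\det(\bSig)^{-(p+1)/2}\dd\bSig .
\]
Note that $\sum_{j\le k}\lfloor j/2\rfloor=\lfloor k^2/4\rfloor$. The key estimate is that $\omega$ describes $\Phi$ up to an arbitrarily small power of $\sigma_1$. Its exponents were suggested by an analogy with the enumeration of subgroups of finite abelian groups in \citet{Bir}.

\begin{lemma}\label{lem3}
The following statements hold with constants depending only on $p$ and $\varepsilon$.
\begin{enumerate}
\item[(i)] If $0<\sigma_1\le\sigma_p\le1$ and $0<\varepsilon\le1$, then $\Phi(\bS)\lesssim\sigma_1^{-\varepsilon}\omega(\bS)$.
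\item[(ii)] There is $\eta>0$ such that, for $\sigma_p\le\eta$, we have $\Phi(\bS)\gtrsim\omega(\bS)$ if $\sigma_1>0$ and $\Phi(\bS)=\infty$ if $\sigma_1=0$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th2}
Consider model \eqref{model} under either prior, and the condition
\begin{equation}\label{star}
\max_{\bz\in\cL}\rank\bY(\bz)=p
\qquad\text{and}\qquad
\int_{\bz\in\cL,\ \|\bz\|\le1}\omega\left(\bY(\bz)\bY(\bz)^\top\right)\dd\bz<\infty .
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{star} holds and $f$ is bounded near zero, then the posterior is proper for all $\bx$ and $\bU$.
\item[(ii)] If \eqref{star} fails and some study is complete, then the posterior is improper for all $\bx$, $\bU$ and $f$.
\end{enumerate}
\end{theorem}

The proof uses resolution of singularities in the following form (see \citet{Hir} and \citet[Chapter 2]{Wat}). For finitely many nonzero real polynomials on $\R^d$, there is a proper real analytic map from a manifold onto a neighbourhood of the origin that is a diffeomorphism outside null sets and has this property: in suitable coordinates centred at any point of the manifold, the Jacobian and each pulled-back polynomial are monomials times nonvanishing analytic functions.

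\begin{proof}[Proof of Theorem \ref{th2}:]
By Corollary~\ref{cor1} it suffices to show that \eqref{star} is equivalent to $I_w<\infty$. If $d=0$, then \eqref{star} fails and $I_w=\Phi(\mathbf{O})=\infty$. Let $d\ge1$. We have $\bz^\top\bW\bz=\tr(\bSig\bY\bY^\top)$, and the volume of the ellipsoid $\{\bz\in\cL:\bz^\top\bW\bz\le1\}$ is proportional to $\det(\bK^\top\bW\bK)^{-1/2}$. Tonelli's theorem yields
\begin{equation}\label{dual}
I_w=c\int_{\cL}\Phi\left(\bY(\bz)\bY(\bz)^\top\right)\dd\bz,\qquad c>0 .
\end{equation}
If $I_w<\infty$, then Lemma~\ref{lem3}(ii) shows that $\sigma_1>0$ almost everywhere near the origin and that $\omega$ is integrable there. Since $\omega$ is homogeneous in $\bz$, condition \eqref{star} follows.

Conversely, assume \eqref{star}. Let $P_k(\bz)$ be the $k$th elementary symmetric function of $\sigma_1^2,\dots,\sigma_p^2$. It is a nonzero homogeneous polynomial on $\cL$, and $P_k\asymp(\sigma_{p-k+1}\cdots\sigma_p)^2$. Hence
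\[
\omega\asymp P^{-1/2},\qquad P=\prod_{1\le l\le p/2}P_{p+1-2l}.
\]
The integrand in \eqref{dual} vanishes unless $\tr(\bY\bY^\top)\le1$. This set is bounded because $\bz\mapsto\bY(\bz)$ is injective, and $\sigma_1^2\ge P_p$ on it. By Lemma~\ref{lem3}(i) and homogeneity, it remains to show that $P^{-1/2}P_p^{-\varepsilon/2}$ is integrable near the origin for some $\varepsilon>0$.

Resolve $P$ and $P_p$, and cover the preimage of a small closed ball by finitely many relatively compact coordinate boxes. In each box, $P^{-1/2}$ times the modulus of the Jacobian is comparable to a product of powers of the absolute values of the coordinates. All exponents exceed $-1$, because $P^{-1/2}$ is locally integrable. For small $\varepsilon$, these finitely many strict inequalities persist after multiplication by $P_p^{-\varepsilon/2}$.
\end{proof}

The constant prior on $\bbeta$ combined with $\det(\bI+\bPsi)^{-(p+1)/2}$ satisfies \eqref{marg} with the same $w$ as the reference prior. For this choice of prior, Theorem~\ref{th2} therefore also answers the propriety part of the question on covariates raised by \citet{BST}.

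Condition \eqref{star} has a simple geometric consequence. For $k=1,\dots,p$ let $\gamma(k)$ be the codimension in $\cL$ of the real algebraic set $\{\bz\in\cL:\rank\bY(\bz)\le p-k\}$. In particular, $\gamma(p)=d$.

\begin{corollary}\label{cor2}
If some study is complete and the posterior is proper, then
\begin{equation}\label{codim}
\gamma(k)>\lfloor k^2/4\rfloor\qquad\text{for }k=1,\dots,p .
\end{equation}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor2}:]
The rank condition in \eqref{star} gives $\gamma(k)\ge\gamma(1)\ge1$. The set defining $\gamma(k)$ contains a smooth submanifold of codimension $\gamma(k)$. Near one of its points, $\sigma_1,\dots,\sigma_k$ are at most a constant times the distance $\delta$ to the submanifold, and the other singular values are bounded. So $\omega\gtrsim\delta^{-\lfloor k^2/4\rfloor}$ there. By \eqref{star} and homogeneity, $\omega$ is locally integrable, which forces \eqref{codim}.
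\end{proof}

\section{Several patterns of unreported outcomes}\label{sec:pat}

In this section $f$ is bounded near zero and each study reports a subset of the outcomes, so that $\bA_i$ consists of rows of $\bI_p$. The \emph{pattern} is the set of positions $(j,i)$ such that study $i$ reports outcome $j$. The matrix $\bY(\bz)$ has the coordinates of $\bz$ in these positions and zeros elsewhere.

\subsection{Reporting counts and monotone patterns}

Let outcome $j$ be reported by $n_j$ studies and have its own regression with $q_j$ coefficients. Thus $\bD$ is block diagonal when the data are sorted by outcome. A model without covariates has an intercept only, and then $q_j=1$. Put $m_j=n_j$ for the Jeffreys prior and $m_j=n_j-q_j$ for the reference prior. The pattern is \emph{monotone} if the sets of studies that report the individual outcomes are nested. The first part of the next theorem needs neither monotonicity nor a complete study.

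\begin{theorem}\label{th3}
Label the outcomes so that $m_1\le\dots\le m_p$. If $m_j\ge j$ for all $j$, then the posterior is proper. For a monotone pattern without covariates, this condition is also necessary.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th3}:]
As $\bz$ ranges over $\cL$, the rows of $\bY(\bz)$ range independently over subspaces $\cL_j\subset\R^n$ of dimension $m_j$. Let the columns of $\bK_j$ be an orthonormal basis of $\cL_j$. Let $\bxi_1^\top,\dots,\bxi_p^\top$ be the rows of a $p\times n$ matrix with independent $\mathcal{N}_p(\mathbf{0},\bSig)$ columns. For the corresponding choice of $\bK$, the matrix $\bK^\top\bW\bK$ is the joint covariance matrix of the vectors $\bK_j^\top\bxi_j$.

We use the triangular factorization familiar from monotone data (cf. \citet{Liu}). Write $\bSig^{-1}=\bT\bT^\top$ with $\bT$ lower triangular and $t_{jj}>0$. Given $\bxi_{j+1},\dots,\bxi_p$, the vector $\bK_j^\top\bxi_j$ has covariance matrix $t_{jj}^{-2}\bI$. Conditioning only on $\bK_l^\top\bxi_l$, $l>j$, cannot decrease this matrix. Hence $\det(\bK^\top\bW\bK)\ge\prod_jt_{jj}^{-2m_j}$. Moreover,
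\[
\det(\bSig)^{-(p+1)/2}\dd\bSig=2^p\prod_jt_{jj}^{-j}\dd\bT,
\]
and $\bSig>\bI$ bounds all entries of $\bT$ by one in modulus. Thus $I_w\lesssim\prod_j\int_0^1t^{m_j-j}\dd t<\infty$, and Corollary~\ref{cor1} applies.

In a monotone pattern, a study that reports the rarest outcome is complete. Without covariates we also have $\cL_1\subset\dots\subset\cL_p$. The first $j$ rows of $\bY(\bz)$ then lie in $\cL_j$, so the rank condition in \eqref{star} forces $m_j\ge j$.
\end{proof}

\subsection{Recursive patterns and patterns with at most five outcomes}

Assume now that there are no covariates and that some study, say the last, is complete. Under the reference prior, $\bz\in\cL$ means that the columns of $\bY(\bz)$ sum to zero. Then $\bY(\bz)=(\bY_0,-\bY_0\mathbf{1})$, where the entries of $\bY_0$ in the reported positions are free, and $\bY\bY^\top\asymp\bY_0\bY_0^\top$. So the reference prior has the effect of deleting one complete study.

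Define the \emph{effective pattern} as the original pattern for the Jeffreys prior, and as the pattern with one complete study deleted for the reference prior. In \eqref{star} and \eqref{codim} we may regard $\bY$ as a matrix with $d$ free entries on the effective pattern.

A pattern is called \emph{recursive} if, up to relabelling, it can be built from the empty $0\times0$ pattern by three operations:
\begin{enumerate}
\item[(a)] forming the block diagonal sum of two patterns;
\item[(b)] adding a study that reports all current outcomes;
\item[(c)] adding an outcome that is reported by all current studies.
\end{enumerate}
This class contains every pattern in which the outcome sets of any two studies are nested or disjoint. It is closed under deletion of a study, since the step that added the study can be omitted.

For a pattern with $a$ rows, let $c(r)$ be the codimension of $\{\rank\bY\le r\}$, with $c(-1)=\infty$. Thus $\gamma(k)=c(p-k)$ for the effective pattern. Operations (a) and (b) produce the new functions
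\begin{equation}\label{rec}
c'(r)=\min_{r_1+r_2=r}\{c_1(r_1)+c_2(r_2)\},\qquad
c'(r)=\min\{c(r-1),\ c(r)+(a-r)_+\},
\end{equation}
respectively. The first formula holds because ranks add. The second holds because $(\bY,\by)$ has rank at most $r$ exactly when $\rank\bY\le r-1$, or $\rank\bY=r$ and $\by$ lies in the column space of $\bY$. For operation (c), replace $a$ by the number of columns.

For $\ell=1,2,\dots$ let $r_\ell(\bY)$ be the number of singular values of $\bY$ that exceed $e^{-\ell}$. The next lemma says that codimensions add over these scales. It is a real analogue, for recursive patterns, of the codimension formula of \citet{Doc} for arcs of matrices without prescribed zeros.

\begin{lemma}\label{lem4}
For every recursive pattern there is a constant $C$ with the following property. For all integers $\Lambda\ge1$ and $r_1,\dots,r_\Lambda\ge0$, the matrices with free entries in $[-1,1]$ and $r_\ell(\bY)=r_\ell$ for all $\ell\le\Lambda$ form a set of volume at most
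\[
C\Lambda^C\exp\Big(-\sum_{\ell=1}^\Lambda c(r_\ell)\Big).
\]
\end{lemma}

\begin{theorem}\label{th4}
Suppose that there are no covariates and that some study is complete. If the pattern is recursive, or if $p\le5$, then the posterior is proper if and only if \eqref{codim} holds.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th4}:]
Necessity is Corollary~\ref{cor2}. Assume \eqref{codim}. Since $\gamma(1)\ge1$, we have $\sigma_1>0$ almost everywhere. By Theorem~\ref{th2} it remains to prove that $\omega$ is integrable near the origin.

\emph{Recursive patterns.} We integrate over the cube $[-1,1]^d$. On $\{\sigma_1>e^{-1}\}$ the function $\omega$ is bounded. On $\{e^{-\Lambda-1}<\sigma_1\le e^{-\Lambda}\}$ put $k_\ell=p-r_\ell(\bY)$, so that $k_\ell\ge1$ for $\ell\le\Lambda$. Here $\sigma_j^{-1}\lesssim\exp(\#\{\ell\le\Lambda:k_\ell\ge j\})$, and hence
\[
\omega\lesssim\exp\Big(\sum_{\ell\le\Lambda}\lfloor k_\ell^2/4\rfloor\Big)
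\le\exp\Big(-\Lambda+\sum_{\ell\le\Lambda}\gamma(k_\ell)\Big),
\]
uniformly in $\Lambda$. There are at most $(\Lambda+1)^p$ non-increasing sequences $(k_\ell)$. By Lemma~\ref{lem4}, the integral of $\omega$ is at most a constant times $1+\sum_{\Lambda\ge1}\Lambda^{C+p}e^{-\Lambda}<\infty$.

\emph{At most four outcomes.} The function $\omega$ is homogeneous of degree $-\lfloor p^2/4\rfloor>-d$. It therefore suffices to prove integrability near each nonzero matrix, where $\sigma_p\asymp1$. For $p\le2$, the function $\omega$ is bounded there.

Let $\Delta$ be a $p\times p$ minor of $\bY$ that does not vanish identically. It has degree at most one in each entry. Such a polynomial has $|\Delta|^{-t}$ locally integrable for $0<t<1$. This follows by induction on the number of variables from
\[
\int_{-A}^A|\Delta_1y+\Delta_0|^{-t}\dd y\le C_{A,t}\,|\Delta_1|^{-t}.
\]
For $p\ge3$ we have
\begin{equation}\label{minor}
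|\Delta|\le\sigma_1\cdots\sigma_p\le(\sigma_2\sigma_3)^{3/2}\prod_{j\ge4}\sigma_j .
\end{equation}
For $p\in\{3,4\}$ this gives $\omega\asymp(\sigma_2\sigma_3)^{-1}\lesssim|\Delta|^{-2/3}$, which is integrable.

\emph{Five outcomes.} The same reduction and \eqref{minor} give
\[
\omega\asymp(\sigma_2\sigma_3)^{-1}\sigma_4^{-2}\lesssim|\Delta|^{-2/3}\sigma_4^{-4/3}.
\]
By H\"older's inequality with exponents $10/7$ and $10/3$, it suffices that $|\Delta|^{-20/21}$ and $\sigma_4^{-40/9}$ are locally integrable. The first was shown above.

For the second, relabel so that $y_{11}\neq0$ at the point considered. Let $a$ be the number of free entries $y_{ji}$ with $j,i\ge2$. Replace them by the coordinates $y_{ji}-y_{j1}y_{1i}/y_{11}$, a change of variables with Jacobian one. Form a bipartite graph on the free entries $y_{j1}$, $j\ge2$, and $y_{1i}$, $i\ge2$, by joining $y_{j1}$ to $y_{1i}$ when $(j,i)$ is not in the pattern. By K\"onig's theorem, a largest matching and a smallest vertex cover of this graph have the same size $b$ (see \citet{LP}).

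Setting the $a$ new coordinates and the $b$ entries of the cover to zero defines a manifold of rank-one matrices. Hence $a+b\ge\gamma(4)\ge5$. Every $2\times2$ minor is at most $\sigma_4\sigma_5$ in modulus. So $\sigma_4$ dominates, up to a constant, the moduli of the $a$ new coordinates and of the $b$ products $y_{j1}y_{1i}$ along the matching. Taking their geometric mean, we bound $\sigma_4^{-40/9}$ by a constant times the product of the moduli of $a+2b$ distinct coordinates, each raised to the power $-40/(9(a+b))>-1$. This product is locally integrable.
\end{proof}

For a set $O$ of outcomes, let $n(O)$ be the number of studies that report at least one outcome in $O$.

\begin{corollary}\label{cor3}
Let $p\le4$. Suppose that there are no covariates and that some study is complete.
\begin{enumerate}
\item[(i)] Under the Jeffreys prior, the posterior is proper if and only if $n(O)\ge|O|$ for every $O$.
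\item[(ii)] Under the reference prior, the posterior is proper if and only if $n(O)\ge|O|+1$ for every nonempty $O$, with one exception. It is improper when $p=4$ and the data consist of one complete study and one single-outcome study for each outcome.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor3}:]
For $p\le4$ the preceding proof uses only $\gamma(1)\ge1$ and $d>\lfloor p^2/4\rfloor$. The first inequality says that the outcomes can be matched to distinct studies of the effective pattern. By Hall's theorem (see \citet{LP}), this is equivalent to the stated inequalities for $n(O)$. It implies $d\ge p$, so the second inequality can fail only if $p=d=4$. The effective pattern then consists of four entries in distinct rows and columns. It contains no complete study, so this case arises only under the reference prior.
\end{proof}

\section{Illustrations}\label{sec:ex}

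The power exponential generator $f(u)\propto\exp(-u^b/2)$ has $J_2=N(N+2b)/4$. For $b>1$ it violates the restriction $J_2\le N(N+2)/4$ of \citet{BB21}, but it is covered by Theorem~\ref{th1}(ii). The Kotz generator $f(u)\propto u^{-a}e^{-u/2}$ with $a<N/2-1$ is not monotone for $a<0$ and is unbounded for $a>0$. Its complete-data posterior is proper exactly when $m\ge p$ and $2a<rm+p$. Thus condition \eqref{zero} cannot be dropped for degenerate data.

For complete data with $p\ge2$ and a proper posterior, the posterior mean of $\bmu$ exists exactly when $m\ge p+1$, and its covariance matrix exactly when $m\ge p+2$. The blood pressure data of \citet{JWR} have $n=10$ and $p=r=2$. For every generator, the finite moments are those of order below $9$ under the Jeffreys prior and below $8$ under the reference prior.

Next, take one complete study and $a$ single-outcome studies for each outcome, and use the reference prior. The pattern is recursive and $\gamma(k)=ak$. By Theorem~\ref{th4},
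\[
\text{the posterior is proper if and only if}\quad a>p/4 .
\]
For $p\ge4$, a collection of $1+p\lfloor p/4\rfloor$ studies can therefore satisfy $n(O)\ge|O|+1$ for all nonempty $O$ and still give an improper posterior.

Finally, the complete study in Theorem~\ref{th2}(ii) cannot be omitted. Consider a normal network meta-analysis with $p=2$, $\bU=\cA(\bI)$ and three trials. Let their matrices $\bA_i$ be $(1,0)$, $(0,1)$ and $(1,-1)$, and let these also be the rows of $\bD$. Under the reference prior $d=1$, so \eqref{star} fails. In the linear coordinates $v_i=\bA_i\bSig\bA_i^\top>1$, however, $\pi_R\propto(v_1v_2v_3)^{-1}$. The marginal posterior kernel is then at most a multiple of $(v_1v_2v_3)^{-1}(v_1+v_2+v_3)^{-1/2}$, which is integrable.

\section{Summary}\label{sec:sum}

For complete data, the propriety of the posterior under the Jeffreys prior and the reference prior, and the existence of moments of the overall mean, have been characterized without shape restrictions on the generator. With covariates or unreported outcomes, propriety is decided by the design condition \eqref{star}, provided that one study is complete and the generator is bounded near zero. Without covariates, this condition reduces to the inequalities \eqref{codim} for up to five outcomes and for recursive patterns. In the latter case it can be checked by the recursion \eqref{rec}.

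Two questions are not settled here. We have not shown that \eqref{codim} is sufficient for non-recursive patterns with $p\ge6$, where \eqref{star} itself has to be used. For designs without a complete study, our conditions are only sufficient.

\section{Appendix}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem1}:]
The computation of the scores is standard (cf. \citet{Mit} and \citet[Theorem 1]{BB21}). Write $\bx=\bD\bbeta+R\bV^{1/2}\bth$, where $\bth$ is uniform on the unit sphere and independent of $R$. Put $\phi=f'(R^2)/f(R^2)$. The score for $\bbeta$ is $-2R\phi\,\bD^\top\bV^{-1/2}\bth$, whence $\bF_{11}=(4J_1/N)\bM$.

For a symmetric $\bH$ let $\bB=\bV^{-1/2}\cA(\bH)\bV^{-1/2}$ and $\bB_0=\bB-N^{-1}\tr(\bB)\bI$. The score for $\bPsi$ in the direction $\bH$ is
\[
-\left(\tfrac12+N^{-1}R^2\phi\right)\tr\bB-R^2\phi\,\bth^\top\bB_0\bth .
\]
It is even in $\bth$, while the score for $\bbeta$ is odd. So the information matrix is block diagonal. Using $\E(\bth^\top\bB_0\bth)=0$ and $\E(\bth^\top\bB_0\bth)^2=2\tr(\bB_0^2)/(N(N+2))$, we find that the quadratic form of $\bF_{22}$ is
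\[
c_1(\tr\bB)^2+c_2\tr(\bB_0^2),\qquad
c_1=\E\left(\tfrac12+N^{-1}R^2\phi\right)^2,\quad c_2=\frac{2J_2}{N(N+2)} .
\]
Note that $f'=0$ almost everywhere on $\{f=0\}$. If $J_1=0$ or $J_2=0$, then $f$ would therefore be constant. If $c_1=0$, then $u^{N/2}f(u)$ would be constant. Neither is possible for a density generator, so all these constants are positive.

The form is thus comparable to $\tr(\bB^2)$. Since $\bV\asymp\bW$, it is also comparable to
\[
\tr\left[(\bW^{-1}\cA(\bH))^2\right]
=\sum_{i=1}^n\left\|\bPi_i\bSig^{-1/2}\bH\bSig^{-1/2}\bPi_i\right\|_F^2 ,
\]
where $\bPi_i=\bSig^{1/2}\bA_i^\top(\bA_i\bSig\bA_i^\top)^{-1}\bA_i\bSig^{1/2}$ is an orthogonal projection. Each summand is at most $\tr[(\bSig^{-1}\bH)^2]$, with equality for a complete study. The determinant of this last quadratic form is a constant multiple of $\det(\bSig)^{-(p+1)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}:]
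Write $\bSig=t\bTh$ with $t=\lambda_{\min}(\bSig)>1$. By homogeneity, for $t_0\ge1$ and measurable $E$,
\begin{equation}\label{scale}
\rho(t>t_0,\ \bTh\in E)=t_0^{-\kappa}\rho(\bTh\in E).
\end{equation}
Since $\bV\gtrsim t\bI$, we have $Q\lesssim1/t$. So $\{Q<s\}$ contains $\{t>t_0\}$ for large $t_0$, and (i) follows.

If $\rho$ is finite, then \eqref{scale} shows that $\kappa>0$ and $\mathrm{d}\rho=\kappa t^{-\kappa-1}\dd t\,\bar\rho(\mathrm{d}\bTh)$ for a finite measure $\bar\rho$. Fix $\bTh$ and write $Q=Q_{\bTh}(t)$, which is positive because $\bK_0^\top\bx\ne\mathbf{0}$. Along this ray $t\,\partial\bV/\partial t=\bW$. Hence \eqref{reml2} gives
\[
-t\,Q_{\bTh}'(t)=\by^\top\bW\by\asymp\by^\top\bV\by=Q_{\bTh}(t).
\]
Moreover, $Q$ is comparable to $\bx^\top\bK_0(\bK_0^\top\bW\bK_0)^{-1}\bK_0^\top\bx$, which is homogeneous of degree $-1$ in $\bSig$. So $tQ_{\bTh}(t)\asymp Q_{\bTh}(1)$. All constants are uniform in $\bTh$.

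Thus $s=Q_{\bTh}(t)$ is a decreasing diffeomorphism of $(1,\infty)$ onto $(0,Q_{\bTh}(1))$, with $\mathrm{d}t/t\asymp|\mathrm{d}s|/s$ and $t^{-1}\asymp s/Q_{\bTh}(1)$. This substitution proves (ii) with
\[
h(s)=\int_{\{Q_{\bTh}(1)>s\}}Q_{\bTh}(1)^{-\kappa}\,\bar\rho(\mathrm{d}\bTh).
\]
The function $h$ is finite and non-increasing. It vanishes for large $s$ because $Q$ is bounded.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem3}:]
By orthogonal invariance we may take $\bS=\diag(\sigma_1^2,\dots,\sigma_p^2)$. Write $\bSig=\bT\diag(s_1^2,\dots,s_p^2)\bT^\top$, where $\bT$ is lower triangular with unit diagonal and $s_l>0$. Then
\[
\det(\bSig)^{-(p+1)/2}\dd\bSig=2^p\prod_{l=1}^p\Big(s_l^{p-2l}\dd s_l\prod_{j>l}\mathrm{d}t_{jl}\Big),
\qquad \tr(\bSig\bS)=\sum_{l\le j}\sigma_j^2t_{jl}^2s_l^2 .
\]

(i) Choose at each step of the factorization the largest diagonal entry of the Schur complement as the pivot. This shows that every $\bSig$ satisfies $s_1\ge\dots\ge s_p$ and $|t_{jl}|\le1$ after one of the $p!$ permutations of the coordinates. Fix such a permutation, and denote the permuted $\sigma_j$ by $\sigma_j'$.

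The constraint $\bSig>\bI$ gives $s_l>1$. The constraint $\tr(\bSig\bS)\le1$ gives $|t_{jl}|\le\min\{1,(\sigma_j's_l)^{-1}\}$ for $j>l$. For $j\le l$ it gives $\sigma_j's_l\le\sigma_j's_j\le1$, so that the same minimum equals one. We may therefore take the product of these minima over all $j$, and this product does not depend on the permutation. Hence
\[
\Phi(\bS)\lesssim\prod_{l=1}^p\int_1^\infty s^{p-2l}\prod_{j=1}^p\min\{1,(\sigma_js)^{-1}\}\dd s .
\]
For $2l>p+1$ the integral is at most one. For $2l\le p+1$, bound the inner product by $(\sigma_1s)^{-\varepsilon/p}\prod_{j\ge2l}(\sigma_js)^{-1}$. There are $p+1-2l$ indices $j\ge2l$, so the integral is at most
\[
(p/\varepsilon)\,\sigma_1^{-\varepsilon/p}\prod_{j\ge2l}\sigma_j^{-1}.
\]
The index $j$ occurs for $\lfloor j/2\rfloor$ values of $l$, which proves (i).

(ii) By compactness there is $A$ such that $\bT\bT^\top>A^{-2}\bI$ whenever all $|t_{jl}|\le1$. Put $\delta=1/p$ and $\eta=\delta/(2A)$. The conditions
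\[
s_l\ge A,\qquad \sigma_ls_l\le\delta,\qquad
|t_{jl}|\le\min\{1,\delta/(\sigma_js_l)\}\quad(j>l)
\]
imply $\bSig>\bI$ and $\tr(\bSig\bS)\le1$.

Let $\sigma_1>0$, and set $\sigma_j=\eta$ for $j>p$. The first two conditions hold for $s_l\in[\delta/(2\sigma_{2l}),\,\delta/\sigma_{2l}]$. If $2l\le p$, integration over $s_l$ and over column $l$ of $\bT$ contributes a factor comparable to
\[
\sigma_{2l}^{-(p+1-2l)}\prod_{j=2l}^p\frac{\sigma_{2l}}{\sigma_j}=\prod_{j=2l}^p\sigma_j^{-1}.
\]
If $2l>p$, the factor is comparable to one. Hence $\Phi(\bS)\gtrsim\omega(\bS)$.

Let $\sigma_1=0$. Since $\Phi$ is non-increasing in $\bS$, we may assume $\sigma_2=\dots=\sigma_p=\eta$. Keep the ranges of $s_2,\dots,s_p$ and let $s_1$ range over $[2A,\infty)$. The first column then contributes a multiple of $\int_{2A}^\infty s^{p-2}s^{-(p-1)}\dd s=\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem4}:]
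We use induction over the construction, the empty pattern being trivial. All constants depend on the pattern only. For a matrix with $a$ rows, the sequence $(r_\ell)_{\ell\le\Lambda}$ is non-decreasing, so it takes at most $(\Lambda+1)^a$ values. Under operation (a), the sequences of the two blocks add and the volumes multiply. The claim then follows from \eqref{rec}. Operation (c) is the transpose of (b), so only (b) remains.

Let $\bY'=(\bY,\by)$, where $\bY$ has $a$ rows and $\by\in[-1,1]^a$. Fix the sequences $r_\ell=r_\ell(\bY)$ and $r_\ell'=r_\ell(\bY')$. By interlacing, $\delta_\ell=r_\ell'-r_\ell\in\{0,1\}$. Since all singular values are bounded, for integers $0\le t\le\Lambda$ we have
\[
\det(\bI+e^{2t}\bY\bY^\top)\asymp\exp\Big(2\sum_{\ell\le t}r_\ell\Big),
\]
and likewise for $\bY'$. Let $\bu_1,\dots,\bu_a$ be orthonormal eigenvectors of $\bY\bY^\top$ with eigenvalues $\sigma_j^2$. The ratio of the two determinants is
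\[
1+\sum_{j=1}^a\frac{e^{2t}(\bu_j^\top\by)^2}{1+e^{2t}\sigma_j^2}
\asymp\exp\Big(2\sum_{\ell\le t}\delta_\ell\Big).
\]
Apply this with $t=t_j=\#\{1\le\ell\le\Lambda:\sigma_j\le e^{-\ell}\}$. Since $e^{t_j}\sigma_j\lesssim1$, we obtain
\[
|\bu_j^\top\by|\lesssim\exp\Big(-\sum_{\ell\le t_j}(1-\delta_\ell)\Big).
\]
Exactly $a-r_\ell$ indices $j$ satisfy $t_j\ge\ell$. For fixed $\bY$, the admissible vectors $\by$ therefore fill a volume of at most a constant times $\exp(-\sum_{\ell\le\Lambda}(a-r_\ell)(1-\delta_\ell))$. By \eqref{rec},
\[
c(r_\ell)+(a-r_\ell)(1-\delta_\ell)\ge c'(r_\ell') .
\]
Integrating over $\bY$ with the induction hypothesis and summing over the sequences $(r_\ell)$ completes the proof.
\end{proof}

\end{document}
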